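# Deterministic Kernel SHAP with Almost Linearly Many Coalitions: One Public Design for Every Logistic Model and Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypted Kernel SHAP fixes its coalitions and its regression matrix at build time. Alissaei's BHDR pipeline uses $O(d\log d)$ coalitions for $d$ features, validates them on data, and leaves a theorem for a deterministic sampler open.

We construct deterministically a design of $K=d^{1+o(1)}$ coalitions on which the Kernel SHAP regression has Euclidean error at most $\varepsilon$ for every logistic-regression model, input and baseline simultaneously. This size holds whenever $\log(1/\varepsilon)=o(\log d/(\log\log d)^2)$. For fixed $\varepsilon$ it is $d(\log d)^{O((\log\log\log d)^2)}$. Every deterministic method with error at most $1/6$ needs $\Omega(d)$ coalitions.

The main ingredient is an explicit pseudorandom generator for halfspaces on the Boolean cube with seed length $(1+o(1))\log_2 d$, in the same range of errors. The leading constant is optimal for errors below $1/4$. The earlier generators for the cube known to us have at least quadratically many points, even at small fixed error.

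The results are asymptotic. The constants are large, and the design differs from the sampler deployed in BHDR.

**Keywords:** Kernel SHAP, public design, encrypted explanation, halfspaces, pseudorandom generators, extractors.

## 1 Introduction

A server that explains a prediction under homomorphic encryption cannot inspect the input. The BHDR pipeline [1] therefore evaluates the model on a public list of coalitions and multiplies the outputs by a public matrix. The same list serves every query. Its accuracy is measured on validation data, and [1] notes that adversarial or out-of-distribution inputs are not covered.

Such a system needs one small list that is provably accurate on *all* inputs. We give one for logistic regression.

**Baselines and contrast.** The usual sampling theorems [8, 9, 10] fix the game first and draw the coalitions afterwards. They do not cover an input chosen after the coalitions are published. Uniform convergence covers such inputs for most draws, but we know no efficient test of whether the published draw is a good one.

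Pseudorandom generators for halfspaces remove the randomness. However, the existing ones [5, 13, 14, 15] contain a four-wise independent string on a constant fraction of the coordinates. That alone takes $\Omega(d^2)$ points, and each coalition costs an encrypted model evaluation.

**Our contribution.** Logarithms are to base two. Throughout, $d\ge16$ and $L=\log\log d$. For $0<\varepsilon\le1/2$ put
$$\Delta(d,\varepsilon)=\mu\,(L\log L+\log^2\mu),\qquad \mu=\log(L/\varepsilon).$$
For fixed $\varepsilon$ we have $\Delta=O(L\log^2L)$. If $\log(1/\varepsilon)=o(\log d/L^2)$, then $\Delta=o(\log d)$.

1. **A universal design** (Theorems 4 and 7). There is an explicit design with $K\le d\,2^{O(\Delta(d,\varepsilon))}$ coalitions and $\ell_2$ error at most $\varepsilon$ on every logistic game. No bound on the weights or inputs is assumed. The efficiency axiom holds exactly. Perturbing each coalition output by at most $\xi$ moves the attributions by at most $3.2\,\xi$ in $\ell_2$.
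2. **Halfspaces with almost linearly many points** (Theorems 4 and 5). There is an explicit generator with seed length $\log d+O(\Delta(d,\varepsilon))$ that fools all halfspaces on $\{0,1\}^d$ with error $\varepsilon$. It extends to larger alphabets and to functions of any fixed number of halfspaces.
3. **Optimality of the exponent** (Proposition 8). At small constant error, both objects need $\Omega(d)$ points.

**Scope.** We do not reach the exact budget $O(d\log d)$, and we do not certify the stratified-ramp sampler of [1]. Our dependence on $1/\varepsilon$ is slightly superpolynomial. We claim no practical gain at $d=50$.

## 2 Background

### 2.1 Shapley values

We identify a coalition with its indicator $z\in\{0,1\}^d$. A game is a function $v:\{0,1\}^d\to\mathbb R$. Its Shapley vector $\phi(v)$ lists the expected marginal contributions of the players when they join in a uniformly random order. In SHAP [2], $v(z)$ is the model output when the features outside $z$ take their baseline values.

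Let $z$ have independent Bernoulli($p$) coordinates. Owen's formula [3] states
$$\phi(v)=\int_0^1\psi(p)\,dp,\qquad \psi(p)=\mathbb E\Big[v(z)\,\frac{z-p\mathbf 1}{p(1-p)}\Big].\tag{1}$$
Here $\psi_i(p)$ is the expected gain from setting $z_i=1$ rather than $z_i=0$, so $\psi$ is a polynomial.

We use Bessel's inequality in the following form. If the coordinates of a random vector $\omega$ are orthogonal, each with second moment $\beta^2$, then
$$\|\mathbb E[F\omega]\|_2\le\beta\,(\mathbb EF^2)^{1/2}.\tag{2}$$
Since $\int_0^1(p(1-p))^{-1/2}dp=\pi$, it follows that $\|\phi(v)\|_2\le\pi\|v\|_\infty$.

### 2.2 Halfspaces and threshold games

Let $q\ge2$ be a power of two and let $\mathbb A=\mathbb F_2^{\log q}$. A *halfspace* on $\mathbb A^d$ is a function $\mathbf 1[\sum_jg_j(x_j)\ge\theta]$, where the $g_j$ are arbitrary real functions. A *threshold game* is a halfspace on $\{0,1\}^d$.

Let $\mathcal C_k$ be the convex hull of the $\{0,1\}$-valued functions of $k$ threshold games. Every logistic game lies in $\mathcal C_1$ (Section 6). We treat $k$ as fixed, and implied constants may depend on it.

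### 2.3 Results used

In (F1) and (F2), $0<\eta\le1/2$ and the seed $\alpha$ has $r=O(\log((\log n)/\eta))$ bits.

- **(F1) Lossless expanders** [4]. For $2\le T\le n$ there is an explicit map $\Gamma:[n]\times\{0,1\}^r\to[N]$ with $N\le4^rT^2$ such that $\mathbb E_\alpha|\Gamma(S,\alpha)|\ge(1-\eta)|S|$ whenever $|S|\le T$.
- **(F2) Strong extractors** [4]. For a power of two $D\le\sqrt n$ there is an explicit map $\mathrm{Ext}:[n]\times\{0,1\}^r\to\mathbb F_D$ with the following property. If $X$ takes no value with probability above $D^{-2}$, then the total variation distance of $\mathrm{Ext}(X,\alpha)$ from uniform, averaged over $\alpha$, is at most $\eta$.
- **(F3) Fourier shapes** [5, Theorem 1.1]. A Fourier shape on $\mathbb A^n$ is a product $\prod_jf_j(y_j)$ of complex functions with $|f_j|\le1$. An explicit generator fools all of them with error $\delta$ and seed length $O(\lambda\log^2\lambda)$, where $\lambda=\log(qn/\delta)$.
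- **(F4) Integer weights** [6]. Every halfspace on $\{0,1\}^n$ has a representation with integer weights of magnitude $2^{O(n\log n)}$.
- **(F5) Anti-concentration** [7]. Let the $X_j$ be independent real variables, and let $\tilde X_j$ be the difference of two independent copies of $X_j$. For an absolute constant $C_E$, every closed interval of length $t>0$ contains $\sum_jX_j$ with probability at most $C_E\big(\sum_j\mathbb E\min(1,\tilde X_j^2/t^2)\big)^{-1/2}$.

### 2.4 Why almost linear size is non-trivial

The $d$ rows of a Hadamard matrix give every linear form the correct second moment. Yet if the form is itself a row, it vanishes on all the other rows. Its whole second moment then sits on one point, where a bounded link function hides it.

Four-wise independence prevents this at quadratic cost. Almost linear constructions that prevent it are known [16, 17], but their points are real vectors, which cannot serve as coalitions.

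## 3 Our Construction

We repeatedly tie coordinates together in a way that approximately preserves the variance of every additive score. Reducing the dimension by a factor $F$ will cost little more than $\log F$ random bits. These costs telescope to little more than $\log d$.

### 3.1 Folds

Let $\mathcal H$ be the space of mean-zero real functions on $\mathbb A$, with $\|g\|^2=\mathbb Eg^2$. The shifts $(U_\sigma g)(y)=g(y+\sigma)$ are isometries of $\mathcal H$, and their average over $\sigma\in\mathbb A$ is zero.

A *fold* $n\to n'$ is a pair $P=(h,\sigma)$ with $h:[n]\to[n']$ and $\sigma\in\mathbb A^n$. It expands a string $y\in\mathbb A^{n'}$ to the string $x_j=y_{h(j)}+\sigma_j$. It acts on $g\in\mathcal H^n$ by
$$(Pg)_c=\sum_{h(j)=c}U_{\sigma_j}g_j,$$
so that $\sum_jg_j(x_j)=\sum_c(Pg)_c(y_c)$.

**Definition 1.** A *folding scheme* $n\to n'$ with seed length $r$ and error $\eta$ is a list of $2^r$ folds such that, for a uniformly random member $P$ and every $g\in\mathcal H^n$,
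$$\text{(i)}\ \ \mathbb E\|Pg\|^2=\|g\|^2,\qquad \text{(ii)}\ \ \mathbb E\big|\|Pg\|^2-\|g\|^2\big|\le\eta\|g\|^2.$$
Its *excess* is $r-\log(n/n')$.

A composition of folds is a fold. When schemes are composed with independent seeds, their excesses add, and by (i) so do their errors. Properties (i) and (ii) also persist when the *same* random fold is applied separately to several disjoint sets of coordinates: sum over the sets.

### 3.2 One folding stage

A stage merges coordinates in buckets. An expander ensures that, after a small deletion, each bucket either has a single member or carries very little weight. The first kind preserves its norm exactly. An extractor staggers the shifts of the second kind so that their fluctuations average out.

The expander and the extractor need seeds. We borrow these from a small *helper* scheme, so that the same bits also reduce the dimension.

**Lemma 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $0<\eta\le1/2$. Let $Q$ be a folding scheme $b\to b'$ with $b'\le b$, error $\eta$, excess $e$, and seed length at least $C_0\log((\log n)/\eta)$. If $n\ge(bq/\eta)^{C_1}$, then one can construct from $Q$ a folding scheme $n\to n'$ with $n'\le n^{0.9}$, error $11\sqrt\eta$ and excess at most $2e+3$.*

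*Proof.* Put
$$D=2^{\lfloor(\log n)/8\rfloor},\qquad T=\lceil2bD^3/\eta^2\rceil,\qquad n_1=\lceil n/b\rceil.$$
Take $\Gamma$ from (F1) on $[n_1]$ and $\mathrm{Ext}$ from (F2) on $[n]$. Choose $C_0$ so that each can use a prefix of a seed of $Q$. The range of $\Gamma$ has size $N\le(b\log n/\eta)^{O(1)}D^6$. For large $C_1$ we therefore have $T\le n_1$, $\max(N,b)\le n_1/D$ and $D\ge q$. Fix an $\mathbb F_2$-linear surjection $\mathrm{pr}:\mathbb F_D\to\mathbb A$.

**The fold.** The seed consists of two seeds $\alpha,\alpha'$ of $Q$ and an element $s\in\mathbb F_D$. We pad with zero coordinates where needed.

1. Split $[n]$ into $n_1$ *blocks* of size $b$ and apply $Q_\alpha$ to each. Block $j$ now holds a vector $g_j^\alpha\in\mathcal H^{b'}$.
2. Cut each fibre of $\Gamma(\cdot,\alpha)$ into as few *buckets* of at most $D$ blocks as possible. There are at most $n_1/D+N$ buckets. Add empty ones to reach $n_2=\lfloor2n_1/D\rfloor$. Give the blocks of each bucket distinct labels $u_j\in\mathbb F_D$. Arrange the buckets in $\lceil n_2/b\rceil$ *groups* of $b$. These choices depend only on $\alpha$.
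3. In group $\kappa$ put $s_\kappa=s+\mathrm{Ext}(\kappa,\alpha')$. Replace each bucket $c$ of the group by
$$\sum_{j\in c}U_{\mathrm{pr}(s_\kappa u_j)}\,g_j^\alpha\in\mathcal H^{b'}.$$
Call this linear map $\mathcal M$.
4. Each group now holds $b'$ layers of $b$ coordinates. Apply $Q_{\alpha'}$ to every layer.

The result is a fold $P$ with
$$n'=b'^2\lceil n_2/b\rceil\le8n(b'/b)^2/D.$$
This gives excess at most $2e+3$, and $n'\le n^{0.9}$ for large $C_1$.

**Property (i).** If $u\ne u'$ and $t\in\mathbb F_D$ is uniform, then $\mathrm{pr}(t(u-u'))$ is uniform. Cross terms therefore vanish, and for every bucket $c$ and all fixed vectors $f_j$,
$$\mathbb E_t\Big\|\sum_{j\in c}U_{\mathrm{pr}(tu_j)}f_j\Big\|^2=\sum_{j\in c}\|f_j\|^2.\tag{3}$$
For each single group, $s_\kappa$ is uniform and independent of $(\alpha,\alpha')$. Hence the input that this group presents to step 4 is independent of $\alpha'$. Property (i) follows from (3) and property (i) of $Q$, used twice.

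Now let $\|g\|=1$. The same independence and property (ii) of $Q$, summed over the groups, give
$$\mathbb E\big|\|Pg\|^2-\|\mathcal Mg^\alpha\|^2\big|\le\eta.\tag{4}$$

**Discarding collisions.** Let the weight $w_j$ be the squared norm of block $j$ *before* step 1. It does not depend on the seed. Sort the blocks by nonincreasing weight and cut the list into consecutive *runs* of length $T$, the last possibly shorter.

Discard a block if an earlier block of its run has the same value of $\Gamma(\cdot,\alpha)$. By (F1), every prefix of a run loses at most an $\eta$ fraction of its blocks in expectation. The weights on a run are a nonnegative combination of prefix indicators. So the expected discarded weight is at most $\eta$.

Each bucket now retains at most one block per run. A block outside the first run weighs at most $1/T$ times the total weight of the preceding run. Such blocks therefore contribute at most $1/T$ to any bucket.

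Call a bucket *heavy* if it retains a block of weight at least $1/(\eta T)$. That block is in the first run, and there are at most $\eta T$ heavy buckets. Discard their other blocks, losing weight at most $\eta$. Every heavy bucket now holds one block. Every other bucket, called *light*, has weight at most $2/(\eta T)$.

Define $f^\alpha$ from $g^\alpha$ by setting the discarded blocks to zero and rescaling each retained block to squared norm exactly $w_j$. If $g_j^\alpha=0$, choose any direction. For a retained block,
$$\|g_j^\alpha-f_j^\alpha\|^2\le\big|\|g_j^\alpha\|^2-w_j\big|.$$
For a discarded block the same bound holds with $w_j$ added. Hence
$$\mathbb E\|g^\alpha-f^\alpha\|^2\le3\eta,\qquad \|f^\alpha\|\le1,\qquad\mathbb E(1-\|f^\alpha\|^2)\le2\eta.\tag{5}$$
By (3) and Cauchy–Schwarz,
$$\mathbb E\big|\|\mathcal Mg^\alpha\|^2-\|\mathcal Mf^\alpha\|^2\big|\le2\sqrt{3\eta}.\tag{6}$$

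**Light buckets.** Fix $\alpha$. For $t\in\mathbb F_D$ define a measure on the groups by
$$m_t(\kappa)=\frac1D\sum_{\text{light }c\in\kappa}\Big\|\sum_{j\in c}U_{\mathrm{pr}(tu_j)}f_j^\alpha\Big\|^2,$$
and let $|m_t|$ be its total mass. By (3), $\sum_t|m_t|$ is the total light weight, and $m_t(\kappa)\le2b/(\eta T)$. Heavy buckets keep their norms, so
$$\|\mathcal Mf^\alpha\|^2-\|f^\alpha\|^2=D\sum_t\Big(m_t\{\kappa:\mathrm{Ext}(\kappa,\alpha')=t-s\}-\frac{|m_t|}D\Big).$$

Take absolute values and average over $s$ and $\alpha'$. If $|m_t|\ge\eta/D$, the atoms of $m_t/|m_t|$ are at most $2bD/(\eta^2T)\le D^{-2}$. By (F2), this $t$ contributes at most $2\eta|m_t|$. Every other $t$ contributes at most $2|m_t|<2\eta/D$. Thus
$$\mathbb E\big|\|\mathcal Mf^\alpha\|^2-\|f^\alpha\|^2\big|\le4\eta.\tag{7}$$
Adding (4), (6), (7) and the last part of (5) bounds the error by $7\eta+2\sqrt{3\eta}\le11\sqrt\eta$. □

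### 3.3 Iterating the stage

**Proposition 2.** *Let $0<\eta\le1/2$ and $\nu=\log(qL/\eta)$. There is an explicit folding scheme $d\to d'$ with $d'\le(q\log d/\eta)^{O(1)}$, error $\eta$, and seed length at most $\log d+O(\nu L\log L)$.*

*Proof.* Put $R=\lceil7L\rceil$. Each stage multiplies the logarithm of the dimension by at most $0.9$. So at most $R$ consecutive stages can be run from dimension at most $d$. Set
$$\eta_1=\Big(\frac{\eta}{11R}\Big)^2,\qquad\eta_2=\Big(\frac{\eta_1}{11R}\Big)^2,$$
$$r_0=\Big\lceil C_0\log\frac{\log d}{\eta_1}\Big\rceil,\qquad B=\lceil(q/\eta_2)^{C_1}\rceil,\qquad b=2^{r_0}B.$$
Then $\log B=\Theta(\nu)$ and $\log b=O(L+\nu)$. If $d<(bq/\eta_1)^{C_1}$, the identity fold suffices. Assume otherwise.

*The helper.* The identity $1\to1$ with an ignored seed is a folding scheme whose excess equals its seed length. Starting from dimension $b$, apply Lemma 1 with this trivial helper and parameter $\eta_2$ until the dimension $b'$ is below $B$. There are $O(1+\log(\log b/\log B))=O(\log L)$ stages. Each has excess $O(\log((\log b)/\eta_2))=O(\nu)$.

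We obtain a scheme $b\to b'$ with error $\eta_1$ and excess $O(\nu\log L)$. If its seed is shorter than $r_0$, pad it to that length. The bound on the excess survives because $\log(b/b')\ge r_0$.

*The main stages.* Starting from dimension $d$, apply Lemma 1 with this helper and parameter $\eta_1$ until the dimension is below $(bq/\eta_1)^{C_1}$. The total error is at most $11R\sqrt{\eta_1}=\eta$. The total excess is $O(R\nu\log L)$. □

### 3.4 The generator

The generator $G(d,q,k,\gamma)$, for $0<\gamma\le1/2$, makes three independent choices.

1. Draw a fold $(h,\sigma)$ from Proposition 2 with $\eta=\gamma^3$.
2. Put $\rho=(\gamma/q)^{17}$, and let $t$ be the least power of two above $(\log d)/\rho$. Read the binary digits of $j-1$ as the coefficients of a polynomial. Let $h_0(j)$ be its value at one common random point of $\mathbb F_t$. Distinct indices collide with probability at most $\rho$.
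3. Put $n=td'$. Let $y\in\mathbb A^n$ be the sum of two independent strings: the output of (F3) with error $\gamma(qn)^{-2k}$, and a pairwise independent uniform string.

The output is
$$x_j=y_{(h_0(j),h(j))}+\sigma_j,\qquad j\in[d].$$

For fixed $h_0$, this applies the same fold separately to each fibre of $h_0$, so (i) and (ii) still hold. Each $x_j$ is uniform. By (i), $\mathbb E(\sum_jg_j(x_j))^2=\sum_j\|g_j\|^2$ for all $g\in\mathcal H^d$. Hence $x$ is exactly pairwise independent, even given $h_0$.

### 3.5 The sampling matrix and the regression

Given $k$ and $\varepsilon$, let $C=C(k)$ be a large constant. Let $q$ be the least power of two above $(C/\varepsilon)^5$, and put $\gamma=(\varepsilon/C)^2$. Identify $\mathbb A$ with $\{0,\dots,q-1\}$.

For each seed of $G(d,q,k+1,\gamma)$, with output $x$, and each $1\le a\le q-1$, include the coalition
$$z^a=(\mathbf 1[x_j<a])_{j\le d}\quad\text{with weight}\quad\beta_a^2=\frac1{p_a(1-p_a)},\qquad p_a=a/q.$$
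Include the empty and full coalitions as well. Repeated coalitions count as separate rows. The weights discretize the Shapley kernel, since $\int_0^1p^{s-1}(1-p)^{d-s-1}dp$ is proportional to $1/(\binom ds s(d-s))$.

The estimate $\hat\phi$ minimizes
$$\sum_a\beta_a^2\,\mathbb E_G\big(v(z^a)-v(\mathbf 0)-\langle u,z^a\rangle\big)^2$$
over all $u$ with $\langle u,\mathbf 1\rangle=v(\mathbf 1)-v(\mathbf 0)$. Let $\Pi_0$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Proposition 3.** *With $\hat\psi_a=\beta_a^2\,\mathbb E_G[v(z^a)(z^a-p_a\mathbf 1)]$,*
$$\hat\phi=\Pi_0\,\frac1{q-1}\sum_{a=1}^{q-1}\hat\psi_a+\frac{v(\mathbf 1)-v(\mathbf 0)}d\,\mathbf 1.\tag{8}$$

*Proof.* Pairwise independence gives $\Pi_0\mathbb E_Gz^a=0$ and $\beta_a^2\Pi_0\mathbb E_G[z^a(z^a)^\top]=\Pi_0$. The normal equations projected onto $\mathbf 1^\perp$ therefore read $(q-1)\Pi_0\hat\phi=\Pi_0\sum_a\hat\psi_a$. The constraint fixes the remaining component. □

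We write (8) as $\hat\phi=M\mathbf y$, where $\mathbf y\in\mathbb R^K$ lists the coalition outputs. The matrix $M$ depends only on $(d,k,\varepsilon)$.

## 4 Complexity Analysis

**Theorem 4 (Size).** *The generator $G(d,q,k,\gamma)$ has seed length at most $\log d+O(\Delta(d,\gamma/q))$. The design has $K\le d\,2^{O(\Delta(d,\varepsilon))}$ rows. The rows and $M$ can be computed deterministically in time $K\cdot\mathrm{poly}(d/\varepsilon)$.*

*Proof.* Put $\mu=\log(qL/\gamma)$. The fold uses $\log d+O(\mu L\log L)$ bits. The hash and the string $y$ use $O(\lambda\log^2\lambda)$ bits, where $\lambda=L+\mu$. If $\mu\le L$, this is $O(L\log^2L)$, which is $O(\mu L\log L)$ because $\mu\ge\log L$. Otherwise it is $O(\mu\log^2\mu)$.

In the design, $q/\gamma=\varepsilon^{-O(1)}$ and each seed contributes $q-1$ rows. Each row is computed through polynomially many calls to (F1)–(F3). □

The online computation still consists of masking, model evaluation and multiplication by a public matrix. Its multiplicative depth is therefore that of [1]. If $K$ exceeds the number of ciphertext slots, $M$ is applied in blocks and the results are added.

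## 5 Approximation Guarantees

### 5.1 Halfspaces

**Theorem 5.** *For every Boolean function $F$ of $k$ halfspaces on $\mathbb A^d$, the expectation of $F$ under $G(d,q,k,\gamma)$ is within $O(\gamma)$ of its uniform expectation.*

The proof is in Appendix A. Taking $q=2$, $k=1$ and $\gamma$ a small multiple of $\varepsilon$ gives the generator announced in Section 1.

### 5.2 A dimension-free quadrature

The integrand in (1) can change sharply on intervals of length $d^{-1/2}$, as it does for majority. Resolving that scale would cost a factor $\sqrt d$ in the size of the design. The next lemma shows that this is unnecessary.

**Lemma 6.** *If $v$ is a Boolean function of $k$ threshold games and $q\ge2$ is a power of two, then*
$$\Big\|\phi(v)-\frac1{q-1}\sum_{a=1}^{q-1}\psi(a/q)\Big\|_2=O(q^{-1/5}).$$

*Proof.* We use two facts about the weights:
$$\sum_{a=1}^{q-1}\beta_a^2=O(q\log q),\qquad\frac1{q-1}\sum_{a=1}^{q-1}\beta_a\le\pi.\tag{9}$$
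The first is a harmonic sum. For the second, convexity bounds the average by the mean of $(p(1-p))^{-1/2}$ over $[1/(2q),1-1/(2q)]$. This is at most its mean over $[0,1]$.

Let $x$ be uniform on $\mathbb A^d$, define $z^0,\dots,z^q$ as in Section 3.5, and put $c_a=\Pr[v(z^a)\ne v(z^{a+1})]$. We claim that
$$\sum_{a=0}^{q-1}c_a\le k\pi\sqrt q.\tag{10}$$

By a union bound it suffices to treat one threshold game. The sets $B_a=\{j:x_j=a\}$ are exchangeable, so we may add them in an independent uniformly random order. Given the sets, $v'(I)=v(\bigcup_{a\in I}B_a)$ is a threshold game with $q$ players. All marginal contributions of any one player have the same sign. The expected number of changes of value is therefore
$$\|\phi(v')\|_1\le\sqrt q\,\|\phi(v')\|_2\le\pi\sqrt q,$$
which proves (10).

Put $\omega^a=\beta_a^2(z^a-p_a\mathbf 1)$. For $1\le a\le q-2$, the coordinates of $\omega^a-\omega^{a+1}$ are independent and centered. Since $\mathrm{Cov}(z_j^a,z_j^{a+1})=p_a(1-p_{a+1})$, each has variance $q^{-1}(1-q^{-1})\beta_a^2\beta_{a+1}^2$. Write
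$$\psi(p_a)-\psi(p_{a+1})=\mathbb E[(v(z^a)-v(z^{a+1}))\omega^a]+\mathbb E[v(z^{a+1})(\omega^a-\omega^{a+1})].$$
By (2), this vector has norm at most $\beta_a\sqrt{c_a}+\beta_a\beta_{a+1}/\sqrt q$.

Let $I_q=q^{-1}\sum_{a=1}^{q-1}\psi(a/q)$. Then $I_q-I_{q/2}=q^{-1}\sum_a(-1)^{a+1}\psi(a/q)$. Pair consecutive terms, leaving the last one over. Cauchy–Schwarz, (9) and (10) give
$$\|I_q-I_{q/2}\|_2\le\frac1q\Big[\Big(\sum_a\beta_a^2\sum_ac_a\Big)^{1/2}+\frac{\sum_a\beta_a^2}{\sqrt q}+\beta_{q-1}\Big]=O(q^{-1/5}).$$
This holds for every power of two, and $I_q\to\phi(v)$ by (1). Summing over $2q,4q,\dots$ gives $\|\phi(v)-I_q\|_2=O(q^{-1/5})$. Replacing $1/q$ by $1/(q-1)$ costs at most $\pi/q$. □

### 5.3 The end-to-end guarantee

**Theorem 7 (Universal design).** *Let $d\ge16$ and $0<\varepsilon\le1/2$, and fix $k$. For every game $v\in\mathcal C_k$, with outputs $\mathbf y$ on the design of Section 3.5, and every perturbation $\boldsymbol\xi\in\mathbb R^K$,*
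$$\|M(\mathbf y+\boldsymbol\xi)-\phi(v)\|_2\le\varepsilon+3.2\,\|\boldsymbol\xi\|_\infty.$$

*Proof.* First let $\boldsymbol\xi=0$. The error is a convex function of $v$, so we may assume that $v$ is a Boolean function of $k$ threshold games.

Fix $a$ and a unit vector $u$, and put $Y=\beta_a\langle u,z^a-p_a\mathbf 1\rangle$. Then $\mathbb EY^2=1$ both under the generator and under the uniform distribution. Under either distribution,
$$\mathbb E[v(z^a)Y]=\int_0^\infty\big(\Pr[v(z^a)=1,\ Y>t]-\Pr[v(z^a)=1,\ Y<-t]\big)\,dt.$$
Both events are Boolean functions of $k+1$ halfspaces in $x$. By Theorem 5 and Chebyshev's inequality, the two integrands differ by $O(\min(\gamma,t^{-2}))$. The two expectations thus differ by $O(\sqrt\gamma)$. Taking the supremum over $u$ gives
$$\|\hat\psi_a-\psi(p_a)\|_2=O(\beta_a\sqrt\gamma).$$

The vectors $\hat\phi$ and $\phi(v)$ have the same component along $\mathbf 1$. By (8), (9) and Lemma 6,
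$$\|\hat\phi-\phi(v)\|_2=O(\sqrt\gamma+q^{-1/5}).$$
This is at most $\varepsilon$ when $C(k)$ is large.

For the perturbation, pairwise independence lets us apply (2) on the seed space. So $\hat\psi_a$ moves by at most $\beta_a\|\boldsymbol\xi\|_\infty$. The two terms of (8) move by at most $\pi\|\boldsymbol\xi\|_\infty$ and $2d^{-1/2}\|\boldsymbol\xi\|_\infty$, in orthogonal directions. Finally, $\pi^2+4/d<3.2^2$. □

In an encrypted implementation, $\boldsymbol\xi$ contains the arithmetic noise in the coalition outputs and the error of the polynomial sigmoid. Bounding it still requires control of the input range, as in [1].

### 5.4 Lower bounds

**Proposition 8.**

(a) *A deterministic algorithm that estimates every Shapley value of every logistic game within $1/6$ makes more than $d/16-1$ coalition queries, even if it is adaptive and nonlinear.*

(b) *A distribution that fools all halfspaces on $\{0,1\}^d$ with error below $1/4$ has more than $d$ points.*

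*Proof.* (a) Run the algorithm on the constant game $1/2$, and suppose that it makes at most $d/16-1$ queries. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the queried coalitions. Some $i$ has $\Pi_{ii}\le1/16$. The vector $w=e_i-\Pi e_i$ satisfies
$$w_i\ge15/16,\qquad\sum_{j\ne i}w_j^2\le1/16,\qquad\sum_jw_j=0.$$
The games $v_t(z)=(1+e^{-t\langle w,z\rangle})^{-1}$ equal $1/2$ on all the queries, so they all receive the same answer.

For Bernoulli($p$) coordinates, $X=\sum_{j\ne i}w_jz_j$ has mean $-pw_i$ and variance at most $1/64$. For $p\in[1/4,3/4]$, Chebyshev's inequality gives $\Pr[-w_i<X<0]\ge0.7$. On this event the marginal contribution of $i$ tends to $1$ as $t\to\infty$, and for $t\ge0$ it is never negative. By (1), $\phi_i(v_t)>1/3$ for large $t$. Since $\phi_i(v_0)=0$, one of the two answers errs by more than $1/6$.

(b) Any $d$ points lie in an affine hyperplane, and a hyperplane contains at most half of the cube. One of its open sides has uniform probability at least $1/4$ and contains none of the points. □

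## 6 Model-Specific Guarantees

**Logistic regression.** For any weights, input and baseline, the game has the form $v(z)=f(\theta+\langle w,z\rangle)$, where $f$ is the sigmoid. The identity $v=\int_0^1\mathbf 1[v\ge t]\,dt$ shows that $v\in\mathcal C_1$. The same argument covers any additive model with a monotone link into $[0,1]$. Averaging over a distribution of baselines stays inside $\mathcal C_1$.

**Multi-class models.** A softmax probability is the probability that one score is the largest after independent Gumbel noise is added to all scores. With $k+1$ classes and additive scores, it is a mixture of intersections of $k$ threshold games. It therefore lies in $\mathcal C_k$.

**Sums of models.** Both $M\mathbf y$ and $\phi(v)$ are linear in $v$. A linear combination of sigmoid units thus has error at most $\varepsilon$ times the $\ell_1$ norm of its coefficients. Reaching a given leaf of an axis-aligned tree is a conjunction of literals in $z$, hence a threshold game. The raw score of a tree ensemble therefore has error at most $\varepsilon$ times the sum of its absolute leaf values, at any depth.

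## 7 Related Work

**Shapley estimation.** Covert and Lee [8], Musco and Witter [9], and Li, Yu and Low [10] analyse randomized estimators for a fixed game. The last of these uses $O(d\varepsilon^{-2}\log(1/\delta))$ queries for $\ell_2$ error $\varepsilon$ and failure probability $\delta$.

Uribarri and Matakos [11] give deterministic rules that are exact for bounded interaction order, and show that order four already needs about $d^2$ coalitions. Logistic games have unbounded interaction order. Mohammadi et al. [12] apply quadrature to (1) for product games whose factors are known.

**Generators for halfspaces.** Diakonikolas et al. [13] showed that bounded independence fools halfspaces. Meka and Zuckerman [14] obtained seed length $O(\log d+\log^2(1/\varepsilon))$. Gopalan et al. [15] treated functions of several halfspaces under product distributions. Gopalan, Kane and Meka [5] obtained seed length $O(\log(d/\varepsilon)(\log\log(d/\varepsilon))^2)$ by iterated dimension reduction.

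None of these bounds has leading constant one. Appendix A follows the hashing and invariance strategy of [14, 15], and ends with the Fourier argument of [5].

**Euclidean dimension reduction.** The closest earlier results concern real vectors. Indyk [16] combined extractors with uncertainty principles to embed $\ell_2^d$ into $\ell_1$ in dimension $d\,2^{(\log\log d)^{O(1)}}$; see also [18]. Karnin, Rabani and Shpilka [17] built on this to obtain norm-preserving families of size $d^{1+o(1)}$, with applications to halfspaces on the sphere.

We take from this work the plan of shrinking the dimension by a power at each stage, with an extractor balancing the mass. Its maps do not send cube points to cube points. Lemma 1 achieves the reduction using only identifications of coordinates and shifts.

**Other borrowed ideas.** For $q=2$, a fold is a CountSketch matrix [19]. The sorted-runs argument comes from expander-based sparse recovery [20]. Applying a small embedding blockwise appears in [21], and reusing its seed resembles the zig-zag product [22]. The proof of (10) adapts Peres's argument for the noise stability of halfspaces [23].

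## 8 Conclusion and Future Work

One explicit design of almost linear size makes Kernel SHAP accurate for every logistic model and every input. Its sampling error needs no validation set, and its noise amplification is bounded by an absolute constant.

**Open problems.**

1. *Linear size.* Can $K=O(d)$ be achieved explicitly for fixed $\varepsilon$? A pairwise independent generator of that size for halfspaces would also give a constant-distortion embedding of $\ell_2^d$ into $\ell_1^{O(d)}$.
2. *Accuracy.* Can a deterministic universal design have size $(d/\varepsilon^2)^{1+o(1)}$?
3. *Constants.* Is there a version that is useful at the dimensions of current encrypted deployments?

## A Proof of Theorem 5

On a finite domain, the complement of a halfspace is a halfspace. So $F$ is a sum of at most $2^k$ intersections of $k$ halfspaces, and it suffices to treat one:
$$F=\prod_{i=1}^k\mathbf 1[S_i\ge\theta_i],\qquad S_i=\sum_jg_j^i(x_j).$$
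By adjusting the thresholds, we may assume that $g_j^i\in\mathcal H$ and that $\theta_i$ is not a value of $S_i$.

In Steps 1–4, the *folded* distribution is the output distribution of the generator when $y$ is replaced by a uniform string. Step 5 restores the actual $y$.

**Step 1: Choosing the scale.** Let $\Lambda=(2C_E/\gamma)^2$. For uniform $x$ and fixed $i$, put $X_j=g_j^i(x_j)$ and
$$\Phi_i(t)=\sum_j\mathbb E\min(1,\tilde X_j^2/t^2).$$
This function is continuous on $t>0$ and tends to zero at infinity. If it takes the value $\Lambda$, choose such a $t$. Otherwise $\Phi_i<\Lambda$ everywhere, and we choose $t$ smaller than the distance from $\theta_i$ to the values of $S_i$.

Rescale the $i$th halfspace so that $t=1$. In both cases, using (F5) in the first,
$$\Phi_i(1)\le\Lambda,\qquad\Pr_{\text{uniform}}[|S_i-\theta_i|\le1]\le\gamma.$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Then
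$$\prod_i\chi(S_i-\theta_i)\le F\le\prod_i\chi(S_i-\theta_i+1).$$
The uniform expectations of the two bounds differ by at most $k\gamma$. It therefore suffices to compare the uniform and folded values of $\mathbb E\Psi(S)$, where $\Psi:\mathbb R^k\to[0,1]$ has partial derivatives of order at most three bounded by $O(1)$.

**Step 2: Isolating the large coordinates.** Put $\tau=\gamma^3/q$. Let $H$ be the set of $j$ such that $\max g_j^i-\min g_j^i>\tau$ for some $i$. Each such $j$ contributes at least $\tau^2/q^2$ to some $\Phi_i(1)$. Hence
$$|H|\le k\Lambda q^2/\tau^2=O(q^4\gamma^{-8}).$$
For $j\notin H$ put $w_j=\sum_i\|g_j^i\|^2$. The truncation in $\Phi_i(1)$ is inactive for these coordinates, so
$$w_j\le k\tau^2,\qquad W:=\sum_{j\notin H}w_j\le k\Lambda=O(\gamma^{-2}).$$

Let $J$ be the set of $j$ with $h_0(j)\notin h_0(H)$. The coordinates outside $H\cup J$ have expected total weight at most $|H|\rho W$. Given $h_0$, both distributions are pairwise independent. Removing these coordinates from $S$ therefore changes either expectation by $O(\sqrt{|H|\rho W})=O(\gamma)$.

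The hash $h_0$ is injective on $H$ except with probability at most $|H|^2\rho=O(\gamma)$. Suppose that it is injective. Then, given $h_0$ and the fold, $x_H$ is uniform and independent of $x_J$ under both distributions.

Averaging over $x_H$ replaces $\Psi$ by a function $\Psi'$ with the same derivative bounds. It remains to compare the two values of $\mathbb E\Psi'(S_J)$, where $S_J$ is the part of $S$ contributed by $J$.

**Step 3: Gaussian replacement.** Put $\varphi(w)=\min(w,\sqrt q\,w^{3/2})$ for $w\ge0$. This function is $3/2$-Lipschitz. It is superadditive because $\varphi(w)/w$ is nondecreasing.

Let $X_c\in\mathbb R^k$ be independent centered vectors, each a function of one uniform symbol. Put $V_c=\mathbb E|X_c|^2$, so that $|X_c|^2\le qV_c$ pointwise. Replace the $X_c$ one at a time by centered Gaussians with the same covariances.

The Taylor terms up to order two have equal expectations. The remainder at an increment $X$ is $O(\min(|X|^2,|X|^3))$, which has expectation $O(\varphi(V_c))$ for both increments. If $\Sigma$ is the total covariance, we obtain
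$$\Big|\mathbb E\Psi'\Big(\sum_cX_c\Big)-\mathbb E\Psi'(N(0,\Sigma))\Big|=O\Big(\sum_c\varphi(V_c)\Big).\tag{11}$$
Differentiating along the segment between two covariance matrices also gives
$$|\mathbb E\Psi'(N(0,\Sigma))-\mathbb E\Psi'(N(0,\Sigma'))|=O\big(\max_{i,i'}|\Sigma_{ii'}-\Sigma'_{ii'}|\big).\tag{12}$$

**Step 4: Using the fold.** Fix $h_0$. For each fibre $B$ of $h_0$, let $g_B^i$ be the restriction of $g^i$ to $B\cap J$. With $P=(h,\sigma)$, put
$$W_B=\sum_i\|g_B^i\|^2,\qquad W_B'=\sum_i\|Pg_B^i\|^2.$$

Under the uniform distribution, $S_J$ is a sum of the kind treated in Step 3, with covariance $\Sigma_{ii'}=\sum_B\langle g_B^i,g_B^{i'}\rangle$. Under the folded distribution, given $P$, it is such a sum over the coordinates of $y$, with covariance $\Sigma'_{ii'}=\sum_B\langle Pg_B^i,Pg_B^{i'}\rangle$. Property (ii) and polarization give
$$\mathbb E_P\sum_B|W_B'-W_B|\le\eta W,\qquad\mathbb E_P|\Sigma_{ii'}-\Sigma'_{ii'}|\le\eta W.$$

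By (11), (12) and the two properties of $\varphi$, the two values of $\mathbb E\Psi'(S_J)$ differ by
$$O\Big(\eta W+\sum_B\varphi(W_B)\Big).$$
Here $\eta W=O(\gamma)$. The collision bound gives $\mathbb E_{h_0}\sum_BW_B^2\le k\tau^2W+\rho W^2$. By Cauchy–Schwarz,
$$\mathbb E_{h_0}\sum_B\varphi(W_B)\le\sqrt{qW(k\tau^2W+\rho W^2)}=O(\gamma).$$
Thus the folded distribution fools $F$ with error $O(\gamma)$.

**Step 5: The short string.** Fix $h_0$ and $P$. As a function of $y\in\mathbb A^n$, $F$ is an intersection of $k$ halfspaces. Each is a threshold function of the $qn$ bits $\mathbf 1[y_c=a]$. By (F4), it is the indicator of an interval in $\mathbb Z/m\mathbb Z$, evaluated at an integer additive score, with $\log m=O((qn)^2)$.

The Fourier coefficient of an interval at frequency $l$ has modulus at most $1/(2|l|)$ for $0<|l|\le m/2$. Each halfspace is therefore a linear combination of Fourier shapes whose coefficients have absolute sum $O((qn)^2)$.

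Products of Fourier shapes are Fourier shapes. So $F$ is such a combination, with absolute sum $O((qn)^{2k})$. Shifts of Fourier shapes are also Fourier shapes, so adding the pairwise independent string preserves the guarantee of (F3). Replacing the uniform $y$ by the actual one thus changes $\mathbb EF$ by $O(\gamma)$. □
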